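\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\smallskip\noindent{\it Proof.} }{\hfill$\square$\medskip}

\title{\bf Entropy estimation along an MCMC run\\
without smoothness:\\ exact error exponent and time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
MCMC strategies can be compared through the entropy of their successive
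densities, estimated from $N$ parallel chains. Chauveau and Vandekerkhove
proved that a kernel estimate of this entropy is strongly consistent at each
fixed iteration of certain Metropolis-Hastings algorithms, under Lipschitz
and tail conditions. We prove its consistency for every Markov kernel
preserving the target, with no smoothness and under integrability conditions
only. We then find its exact error exponent. For a bounded target, a warm
start and the original tuning, an error larger than $\eps$ has probability
$2^{-(\eps+o(1))N/(2\log\log N)}$, whatever the dimension and the algorithm.
For chains mixing at least polynomially, the estimate is consistent
simultaneously over $T_N$ iterations if and only if
$\log T_N=o(N/\log\log N)$. For random walk algorithms on smooth targets we
also obtain a polynomial rate of convergence, uniform in time.}

\section{Introduction}
\label{sec:int}

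Markov Chain Monte Carlo (MCMC) algorithms sample from a target density $f$
on $\bR^s$ by iterating a Markov kernel $P$ which preserves
$\pi(dx)=f(x)\,dx$. In the Metropolis-Hastings (MH) algorithm, a move from
$x$ to $y$ is drawn from a proposal density $q(y|x)$, and is accepted with
probability
$$
\alpha(x,y)=1\wedge\frac{f(y)q(x|y)}{f(x)q(y|x)}.
$$
The independence sampler and the random walk algorithm (RWMH) are the standard
cases. Together with Gibbs samplers and adaptive methods, they leave the user
with many strategies for a single target, whose speeds are seldom known.

Let $p^n$ be the density of the chain at time $n$. Chauveau and
Vandekerkhove~\cite{CV06} proposed to rank strategies by the curves
$$
n\mapsto\CK(p^n,f)=\CH(p^n)-\bE_{p^n}[\log f],\qquad \CH(p)=\int p\log p,
$$
where $\CK$ is the Kullback divergence. Given $N$ independent copies of the
chain, $\bE_{p^n}[\log f]$ is estimated by an average, up to a constant
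common to all strategies. For $\CH(p^n)$ they use the kernel estimate $\CH_N$
of Gy\"orfi and van der Meulen~\cite{GM89}, with a polynomial bandwidth and
the threshold $1/\log N$. Their main theorem (\cite[Theorem~1]{CV06}, see
also~\cite{CV13}) states that $\CH_N(p^n)\to\CH(p^n)$ a.s.\ for each fixed
$n$. It covers independence samplers satisfying a minorization condition, and
symmetric proposals. It requires a pointwise tail bound on $f$, and several
conditions which make $p^n$ Lipschitz and which are checked in
one-dimensional examples. It also requires a {\it warm start}, that is, a
bounded ratio $p^0/f$ (for the independence sampler this enters through the
proof).

The same authors later considered nearest neighbor estimates and adaptive
algorithms, under uniform control conditions~\cite{CV14}. Coupling methods
(Biswas {\it et al.}~\cite{BJV}, Corenflos and Dau~\cite{CD}) give upper
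bounds on the distance to the target rather than its value. For a single
density, consistency without smoothness is known for other entropy estimates:
see Gy\"orfi and van der Meulen~\cite{GM87} for histograms, and Bulinski and
Dimitrov~\cite{BD} and Devroye and Gy\"orfi~\cite{DG} for nearest neighbors.
In~\cite{DG}, $L^1$ consistency is shown to be equivalent to a finite
logarithmic moment, and strong consistency is proved for bounded supports.
The exponential inequalities and rates that we know of assume smoothness
(e.g., Singh and P\'oczos~\cite{SP}, Berrett {\it et al.}~\cite{BSY}, Han
{\it et al.}~\cite{HJWW}).

In this paper we keep the estimate of~\cite{CV06}, with a smoothing kernel
bounded away from zero near the origin, and we strengthen the theorem in
three ways.

First, smoothness is not needed, and $P$ may be any kernel preserving $\pi$
(Theorem~\ref{th:cons}). From a warm start, it suffices that
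$\int f\log^+f<\infty$ and that the integer part of an $f$-distributed vector
have finite entropy. Under mild moment conditions, any start with
$\CK(p^0,f)<\infty$ is allowed.

Second, and this is our main result, we determine the exact error exponent
(Theorem~\ref{th:main}). For a bounded target, a warm start and the tuning
of~\cite{CV06},
\begin{equation}
\label{eq:headline}
\bP\bigl(|\CH_N(p^n)-\CH(p^n)|>\eps\bigr)
=2^{-(\eps+o(1))N/(2\log\log N)}\qquad\mbox{for every }\eps>0.
\end{equation}
The upper bound is uniform in $n$ for all MH algorithms and Gibbs samplers.
This tells us for how long the estimated curve can be trusted: for a
geometrically ergodic chain and $T_N=\lfloor 2^{cN/(2\log\log N)}\rfloor$,
$$
\max_{n\le T_N}|\CH_N(p^n)-\CH(p^n)|\stackrel{a.s.}{\longrightarrow}c .
$$
This is a law of Erd\H{o}s-R\'enyi type~\cite{ER}. Distribution-free
exponents are known for the $L^1$ error of kernel density estimates, at speed
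$N$ (Louani~\cite{Lou}). We know of no earlier exact exponent for a kernel
entropy estimate, and of no earlier result on its consistency over a growing
number of MCMC iterations.

Third, for the gaussian RWMH on a class of smooth targets in any dimension, we
bound the smoothness of $p^n$ independently of $n$, whereas the Lipschitz
constants of~\cite{CV06} grow with $n$. With a smooth start and a suitable
tuning, the mean error is then $O(N^{-1/2}+N^{-2/(s+2)}\log^{s+1}N)$,
uniformly in time (Theorem~\ref{th:rate}).

Section~\ref{sec:Kull} establishes the two properties of the sequence $(p^n)$
which replace smoothness. Section~\ref{sec:smooth} gives the time-uniform
smoothness bound, needed only for Theorem~\ref{th:rate}. The theorems are
proved in Section~\ref{sec:est}, where we also discuss the necessity of their
conditions. Section~\ref{sec:ex} gives examples, including an adaptive
algorithm, and the Appendix contains the computations for the RWMH.

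\section{Kullback divergence and compactness}
\label{sec:Kull}

We write $p(B)=\int_Bp$, and we call {\it unit cubes} the sets $Q=k+[0,1)^s$,
$k\in\mathbb{Z}^s$. Set
$$
S(p)=-\sum_Qp(Q)\log p(Q).
$$
Let $g_0$ be the density proportional to $(1+|k|)^{-s-1}$ on $k+[0,1)^s$.
Since $S(p)\le\int p\log(1/g_0)$, the quantity $S(p)$ is finite whenever
$\int p(x)\log(1+|x|)\,dx$ is. We work under either of two assumptions.

\medskip\noindent{\bf Assumption A1:}
{\it $\int f\log^+f<\infty$, $S(f)<\infty$, and $p^0\le Af$ for some
constant $A>1$.}

\medskip\noindent{\bf Assumption A2:}
{\it $\int f^{1+\theta}+\int|x|^\theta f(x)\,dx<\infty$ for some $\theta>0$,
and $\CK(p^0,f)<\infty$.}

\medskip\noindent
In both cases of \cite[Theorem~1]{CV06}, $f$ is bounded and has a finite
logarithmic moment, so that A1 holds for a warm start.

We say that a family $\CP$ of densities satisfies {\it condition~(U)} if
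there is a density $g$, constant on each unit cube, such that
$$
\tau(M):=e^{-M}+\sup_{p\in\CP}\int p\,
\bigl[(\log p-M)_++(\log(1/g)-M)_+\bigr]\longrightarrow0
\quad\mbox{as }M\to\infty.
$$
A single density with $\int p\log^+p<\infty$ and $S(p)<\infty$ satisfies~(U),
with $g=p(Q)$ on $Q$. Since $\log^+t\le t$, any two densities $p,p'$ satisfy
\begin{equation}
\label{eq:basic}
\int p\,(\log(p'/p)-M)_+\le e^{-M}.
\end{equation}
Writing $\log(1/p)=\log(g/p)+\log(1/g)$, we deduce that under~(U)
\begin{equation}
\label{eq:ui}
\int p\,(|\log p|-2M)_+\le\tau(M),\qquad p\in\CP,\ M>0.
\end{equation}
In particular $\CH(p)$ is finite.

Let $w_n=p^n/f$. Then $w_{n+1}=P^*w_n$, where
$P^*w(y)=\bE[w(X_0)\mid X_1=y]$ for the stationary chain. The operator $P^*$
is positive, fixes the constants, and is a contraction of $L^1(\pi)$ and
$L^2(\pi)$. Hence $p^0\le Af$ implies $p^n\le Af$. By Jensen's inequality,
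$\int\Phi(w_n)\,d\pi$ is nonincreasing in $n$ for convex $\Phi\ge0$.

\begin{proposition}
\label{prop:U}
Under A1 or A2, the family $\{p^n,n\ge0\}$ satisfies~(U).
\end{proposition}

\begin{proof}
Under A1, take $g=f(Q)$ on $Q$, and use $p^n\le Af$ and dominated
convergence.

Under A2, take $g=g_0$ and set $G=\log^+f+\log(1/g_0)$. By the Cauchy-Schwarz
inequality, $\int e^{\lambda G}d\pi<\infty$ for some $\lambda>0$. The
function $t\mapsto t(\log t-M)_+$ is convex, so that
$$
\int p^n(\log w_n-M)_+\le j(M):=\int p^0(\log w_0-M)_+,
$$
and $j(M)\to0$ because $\CK(p^0,f)<\infty$. Next,
$\lambda G-2M=(\log w_n-M)+\log(e^{\lambda G-M}/w_n)$ gives
$$
\int p^n(\lambda G-2M)_+\le j(M)+e^{-M}\int e^{\lambda G}d\pi .
$$
Thus $\log^+w_n$ and $G$ are uniformly integrable under the $p^n$'s. Their
sum dominates $\log^+p^n+\log(1/g_0)$.
\end{proof}

We say that the algorithm has a {\it compact orbit} if $\{p^n,n\ge0\}$ is
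relatively compact in $L^1(\bR^s)$. For the usual algorithms this requires no
ergodicity.

\begin{proposition}
\label{prop:compact}
Under A1 or A2, the orbit is compact in each of the following cases:
\begin{enumerate}
\item[(i)] $P$ is reversible with respect to $\pi$, as is every MH kernel;
\item[(ii)] $P$ is a Gibbs sampler with deterministic scan;
\item[(iii)] $p^n\to f$ in $L^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Case (iii) is clear. Since $P^*$ is a contraction of $L^1(\pi)$, in which
$L^2(\pi)$ is dense, it suffices otherwise to show that $\{(P^*)^nw\}$ is
relatively compact in $L^2(\pi)$ for each $w\in L^2(\pi)$. In case~(i),
$P^*$ is a self-adjoint contraction. By the spectral theorem $(P^*)^{2n}w$
converges, and hence so does $(P^*)^{2n+1}w$. In case~(ii), $P^*$ is a finite
product of orthogonal projections, and the powers of such a product converge
strongly (Halperin~\cite{Hal}).
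\end{proof}

\section{Time-uniform smoothness of MH densities}
\label{sec:smooth}

We measure the smoothness of a density by
$$
\omega(p,u)=\bigl\|\sqrt{p(\cdot+u)}-\sqrt p\,\bigr\|_2,\qquad u\in\bR^s.
$$
For an MH algorithm, set
$$
t(y,z)=q(z|y)\alpha(y,z),\quad r(y)=1-\int t(y,z)\,dz,\quad
d(y,y')=\bigl\|\sqrt{t(y,\cdot)}-\sqrt{t(y',\cdot)}\bigr\|_2 .
$$
Instead of an induction on $n$, we decompose the chain at its first accepted
move, as in the classical jump chain representation (see, e.g., Douc and
Robert~\cite{DR}).

\begin{proposition}
\label{prop:smooth}
If $f>0$ and $0<r<1$ on $\bR^s$, and $p^0\le Af$, then for all $n$ and $u$,
$$
\omega(p^n,u)\le\omega(p^0,u)+2\sqrt A\,\omega(f,u)
+\left(10A\int\frac{d(y,y+u)^2}{r(y)(1-r(y))}\,\pi(dy)\right)^{1/2}.
$$
\end{proposition}

\begin{proof}
By reversibility we may take $w_n(y)=\int P^n(y,dz)w_0(z)\in[0,A]$ for
every~$y$. Let $\nu_y(j,z)=r(y)^jt(y,z)$, a probability density on
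$\{0,1,\dots\}\times\bR^s$. Let $F_y(j,z)=w_{n-1-j}(z)$ for $j<n$, and
$F_y(j,z)=w_0(y)$ for $j\ge n$. Conditioning on the number $j$ of initial
rejections and on the first accepted point $z$ gives
$\sqrt{w_n(y)}=\|\sqrt{\nu_yF_y}\|_2$. By the triangle inequality,
\begin{equation}
\label{eq:wn}
\bigl|\sqrt{w_n(y)}-\sqrt{w_n(y')}\bigr|\le
\bigl|\sqrt{w_0(y)}-\sqrt{w_0(y')}\bigr|
+\sqrt A\,\|\sqrt{\nu_y}-\sqrt{\nu_{y'}}\|_2 .
\end{equation}
Write $r,r',d$ for $r(y),r(y'),d(y,y')$. The Cauchy-Schwarz inequality gives
$|r-r'|\le2d$, hence $(\sqrt r-\sqrt{r'})^2\le4d^2/r$. Also
$1-\sqrt{rr'}\ge(1-r)/2$. Summing a geometric series,
$$
\|\sqrt{\nu_y}-\sqrt{\nu_{y'}}\|_2^2
=2-\frac{2\int\sqrt{t(y,z)t(y',z)}\,dz}{1-\sqrt{rr'}}
=\frac{(\sqrt r-\sqrt{r'})^2+d^2}{1-\sqrt{rr'}}\le\frac{10\,d^2}{r(1-r)}.
$$
Finally, since $p^k=w_kf$, the quantity $\omega(p^k,u)$ differs from
$\|\sqrt{w_k(\cdot+u)}-\sqrt{w_k}\|_{L^2(\pi)}$ by at most
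$\sqrt A\,\omega(f,u)$. Use this for $k=0$ and $k=n$, after taking
$L^2(\pi)$ norms in~(\ref{eq:wn}) with $y'=y+u$.
\end{proof}

\noindent{\bf Assumption B:}
{\it $P$ is an RWMH kernel with centered nondegenerate gaussian increments,
and $f=e^{-V}$, where $V$ is $C^2$, its Hessian grows at most polynomially,
and $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|>0$. Moreover $p^0\le Af$,
and $\omega(p^0,u)^2=O(|u|^\kappa)$ for some $\kappa\in(0,2]$.}

\medskip\noindent
In the Appendix we deduce from Proposition~\ref{prop:smooth} that under B
there are $C,\gamma>0$ such that, for all $n\ge0$,
\begin{equation}
\label{eq:B}
p^n(x)\le Ce^{-\gamma|x|},\qquad
\omega(p^n,u)^2\le C|u|^\kappa\quad\mbox{for }|u|\le1.
\end{equation}

\section{Entropy estimation}
\label{sec:est}

Split an i.i.d.\ $N$-sample from a density $p$ into $Y_1,\dots,Y_m$ and
$\BZ=(Z_1,\dots,Z_\ell)$, with $m=\lfloor N/2\rfloor$ and
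$\ell=\lceil N/2\rceil$. We write $\av{F}=m^{-1}\sum_iF(Y_i)$. Let $K$ be a
bounded density vanishing for $|x|>r_0$, with $K\ge k_0>0$ on a cube
$[-b_0,b_0]^s$. Given a bandwidth $h=h_N$ and a threshold $a=a_N$, the
estimate of~\cite{GM89,CV06} is
$$
\CH_N(p)=\av{\chi(\hat p)},\qquad \chi(t)=\I_{\{t\ge a\}}\log t,\qquad
\hat p(y)=\frac1{\ell h^s}\sum_{i=1}^\ell K\Bigl(\frac{y-Z_i}h\Bigr).
$$
The tuning is always assumed {\it admissible}: $h_N\to0$, $a_N\to0$, and
$Nh_N^sa_N\ge1$ for large $N$. We set
$$
L=L_N=\log(1/a_N),\qquad v_N=\frac{N\log2}{2L_N},
$$
and note that $L\to\infty$ and $L\le\log N$ for large $N$. The tuning
of~\cite{CV06}, namely $h_N=N^{-\alpha}$ with $0<\alpha<1/s$ and
$a_N=1/\log N$, is admissible, with $L=\log\log N$. With $p_h=\bE\hat p$ we
have
\begin{equation}
\label{eq:var}
{\rm Var}\,\hat p(y)\le\frac{\|K\|_\infty\,p_h(y)}{\ell h^s}
\le2\|K\|_\infty\,a\,p_h(y).
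\end{equation}

The first lemma is standard.

\begin{lemma}
\label{lem:L1}
Let $\CE_N(p)=\bE\|\hat p-p\|_1$. Then
$|\CE_N(p)-\CE_N(p')|\le2\|p-p'\|_1$, and $\CE_N\to0$ uniformly on every
family of densities which is relatively compact in $L^1$. Moreover
$\bP(\|\hat p-p\|_1>\CE_N(p)+x)\le e^{-\ell x^2/2}$ for $x>0$.
\end{lemma}

\begin{proof}
A maximal coupling of the two samples gives
$\bE\|\hat p-\hat p'\|_1\le\|p-p'\|_1$, whence the first claim. Since $h\to0$
and $\ell h^s\to\infty$, we have $\CE_N(p)\to0$ for every density $p$
(Devroye~\cite{Dev}). Equicontinuity gives the second claim. Changing one
$Z_i$ changes $\|\hat p-p\|_1$ by at most $2/\ell$, so the last claim is the
bounded differences inequality~\cite{McD}.
\end{proof}

For $M\ge1$, let $\psi(t)$ be $\log t$ clipped to $[-3M,3M]$, with
$\psi(0)=-3M$. We have $t|\psi(t')-\psi(t)|\le12M|t'-t|$ for all $t,t'\ge0$.
Indeed, $|\log(t'/t)|\le2|t'-t|/t$ if $t'\ge t/2>0$, while $t\le2|t'-t|$ if
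$t'<t/2$. Together with~(\ref{eq:ui}), this gives under~(U)
\begin{equation}
\label{eq:bulk}
\Bigl|\int p\,\psi(\hat p)-\CH(p)\Bigr|\le\tau(M)+12M\|\hat p-p\|_1 .
\end{equation}
The effect of clipping is measured by
$$
U^+=(\log\hat p-3M)_+,\qquad U^-=\Bigl(\log\frac1{\hat p\vee a}-3M\Bigr)_+ .
$$
As soon as $L\ge6M$,
\begin{equation}
\label{eq:clip}
|\chi(\hat p)-\psi(\hat p)|\le U^++U^- .
\end{equation}
This is an equality where $\hat p\ge a$, and it reads $3M\le L-3M$ elsewhere.

\subsection{Upper bound on the error probability}

\begin{proposition}
\label{prop:upper}
Let $\CP$ be relatively compact in $L^1$ and satisfy~(U). Let $\eps>0$ and
$\Pi_N=\sup_{p\in\CP}\bP(|\CH_N(p)-\CH(p)|>\eps)$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that $\Pi_N\le e^{-cN/\log N}$ for large $N$.
\item[(ii)] If $\sup_{\CP}\int p^{1+\theta}<\infty$ for some $\theta>0$, or
if $\log(1/h_N)=O(L_N)$, then $\limsup v_N^{-1}\log\Pi_N\le-\eps$.
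\end{enumerate}
\end{proposition}

\begin{proof}
Fix $0<\delta<\min(1,\eps/7)$. We choose $M$ so large that
$\tau(M)\le\delta$ and that the further requirements below are met. This
choice does not depend on $N$ or $p$. All bounds hold for $N$ large,
uniformly in $p\in\CP$.

\smallskip\noindent{\it Step 1: the clipped estimate.}
Apply Hoeffding's inequality to $\av{\psi(\hat p)}$ given $\BZ$, then
use~(\ref{eq:bulk}) and Lemma~\ref{lem:L1}. This gives, for some
$c_\delta>0$,
$$
\bP\bigl(|\av{\psi(\hat p)}-\CH(p)|>3\delta\bigr)\le e^{-c_\delta N}.
$$

\noindent{\it Step 2: large values of $\hat p$.}
Let $L'=\log(\|K\|_\infty h^{-s})$, so that $U^+\le L'\le\log N$. Then
$U^+\le U_1+U_2$, where
$$
U_1=(\log(\hat p/p)-M)_+,\qquad U_2=(\log p-M)_+\wedge L'.
$$
Since $\hat p$ is a density, $\int pe^{U_1}\le1+e^{-M}\le e^\delta$. Hence
$\bP(\av{U_1}>2\delta)\le e^{-m\delta}$.

Let $\lambda=\delta^{-2}$, and require $e^\lambda\tau(M)\le1/\delta$. By
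convexity, $\int pe^{\lambda U_2/L'}\le1+e^\lambda\tau(M)/L'$, so that
$$
R_N:=\bP(\av{U_2}>2\delta)\le e^{-m/(\delta L')}.
$$
If $\sup_\CP\int p^{1+\theta}<\infty$, we have in addition
$\int pe^{\theta U_2}\le1+e^{-\theta M}\int p^{1+\theta}\le e^{\theta\delta}$
for $M$ large, and then $R_N\le e^{-\theta\delta m}$.

\smallskip\noindent{\it Step 3: small values of $\hat p$.}
Divide the unit cubes into cells $\Gamma$ of side
$\sigma=1/\lceil1/(b_0h)\rceil\in[b_0h/2,b_0h]$. Let $\nu_\Gamma$ be the
number of $Z_i$'s in $\Gamma$, let $\mu_\Gamma=\ell p(\Gamma)$ be its mean,
and let $\bar p=p(\Gamma)/\sigma^s$ on $\Gamma$. Cells with $p(\Gamma)=0$
may be ignored. On $\Gamma$ we have $\hat p\ge k_0\nu_\Gamma/(\ell h^s)$ and
$a\ge1/(2\ell h^s)$. Hence
\begin{equation}
\label{eq:hist}
\hat p\vee a\ge k_1\,\bar p\,\frac{\nu_\Gamma\vee1}{\mu_\Gamma},
\qquad k_1=(k_0\wedge\tfrac12)(b_0/2)^s .
\end{equation}
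Choose $\rho\in(0,1)$ with $1-\rho+\rho\log\rho\ge1-\delta/2$. Chernoff's
bound for the binomial distribution gives
\begin{equation}
\label{eq:chernoff}
\bP(\nu_\Gamma\le\rho\mu_\Gamma)\le e^{-(1-\delta/2)\mu_\Gamma}.
\end{equation}
Set $\mu_*=k_1e^M$. We require $\mu_*\ge1/\rho$, and
$e^{-\delta\mu/2}\log\mu\le\delta$ for all $\mu>\mu_*$. Call $\Gamma$
{\it depleted} if $\mu_\Gamma>\mu_*$ and $\nu_\Gamma\le\rho\mu_\Gamma$. The
ratio $\mu_\Gamma/(k_1(\nu_\Gamma\vee1))$ is at most $e^M$ if $\Gamma$ is not
depleted, and at most $e^M\mu_\Gamma$ in all cases. From~(\ref{eq:hist}) and
$U^-\le L$ we get, on $\Gamma$,
$$
U^-\le(\log(1/g)-M)_++(\log(g/\bar p)-M)_+
+(L\wedge\log\mu_\Gamma)\,\I_{\{\Gamma\ {\rm depleted}\}}.
$$
The second term is constant on each cell, so it has the same integral under
$p$ and under $\bar p$. By~(\ref{eq:basic}),
\begin{equation}
\label{eq:W}
\int p\,U^-\le\delta+W,\qquad
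W=\sum_{\Gamma\ {\rm depleted}}p(\Gamma)\,(L\wedge\log\mu_\Gamma).
\end{equation}

For the finitely many cells with $\mu_\Gamma>\mu_*$, put
$x_\Gamma=(1-\delta)\mu_\Gamma(L\wedge\log\mu_\Gamma)/L$, so that
$0\le x_\Gamma\le(1-\delta)\mu_\Gamma$. Multinomial counts are negatively
associated~\cite{JP}. In particular, the expectation of a product of
nonnegative nonincreasing functions of distinct counts is at most the product
of the expectations. Using $e^x-1\le xe^x$ and~(\ref{eq:chernoff}), with
products and sums over these cells,
\begin{align*}
\bE\,e^{(1-\delta)\ell W/L}
&\le\prod_\Gamma\bigl(1+x_\Gamma e^{x_\Gamma}
e^{-(1-\delta/2)\mu_\Gamma}\bigr)\\
&\le\exp\Bigl(\frac1L\sum_\Gamma\mu_\Gamma e^{-\delta\mu_\Gamma/2}
\log\mu_\Gamma\Bigr)\le e^{\delta\ell/L}.
\end{align*}
Now $(2-\delta)^x\le1+(1-\delta)x$ for $x\in[0,1]$. Conditioning on $\BZ$,
and using~(\ref{eq:W}) and $m\le\ell$,
$$
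\bE\,(2-\delta)^{m\av{U^-}/L}\le\bE\,e^{(1-\delta)m(\delta+W)/L}
\le e^{2\delta\ell/L}.
$$

\noindent{\it Step 4: conclusion.}
By~(\ref{eq:clip}), outside the exceptional events of Steps 1 and 2, an
error larger than $\eps$ forces $\av{U^-}>\eps-7\delta$. By Markov's
inequality, the probability of such an error is at most
$$
e^{-c_\delta N}+e^{-m\delta}+R_N
+\exp\Bigl(-\frac{m(\eps-7\delta)\log(2-\delta)-2\delta\ell}{L}\Bigr).
$$
Since $L,L'\le\log N$, one small value of $\delta$ gives~(i). For~(ii), note
that $v_N=o(N)$. Moreover either $R_N\le e^{-\theta\delta m}$, or
$R_N\le e^{-m/(\delta CL)}$ with $C$ independent of $\delta$. The last term
therefore dominates for small $\delta$, and we let $\delta\to0$.
\end{proof}

\noindent{\it Remark.}
The lower bound on $K$, which is not assumed in~\cite{CV06}, serves only in
Step~3. It is not needed for strong consistency in the setting
of~\cite{CV06}, where $p$ is Lipschitz with a finite logarithmic moment,
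$h=N^{-\alpha}$ and $L=\log\log N$. Indeed, separating the set
$\{\hat p<p/2\}$ gives $\int pU^-\le\tau(M)+2L\|\hat p-p\|_1$. Splitting at
$|x|=R$ gives $\CE_N(p)=O(R^s(h+(Nh^s)^{-1/2})+1/\log R)$, which is
$O(1/\log N)$ when $R$ is a small power of $N$. Lemma~\ref{lem:L1} and
Hoeffding's inequality then yield
$\bP(\av{U^-}>3\delta)\le e^{-cN/L^2}$, which is summable.

\subsection{A matching lower bound}

The factor $\log2$ in $v_N$ has a simple origin. An error $\eps$ occurs when
a small ball contains about $\eps m/L$ observations, and almost all of them
belong to the $Y$ half of the sample. Each of them then contributes about
$-L/m$ to the estimate.

\begin{proposition}
\label{prop:lower}
Let $\{p\}$ satisfy~(U), and assume $h_N^sL_N\to0$. Then for every $\eps>0$,
$$
\liminf v_N^{-1}\log\bP\bigl(\CH_N(p)<\CH(p)-\eps\bigr)\ge-\eps .
$$
\end{proposition}

\begin{proof}
Fix $\delta>0$ and $M\ge1$ with $\tau(M)\le\delta$. Put
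$\gamma=\eps+11\delta$ and $\eta=\gamma/(2L)$. Let $x_0$ be a Lebesgue point
of $p$ with $p_0:=p(x_0)\in(0,\infty)$, and let $B=B_N$ be a ball centered at
$x_0$ with $p(B)=\eta$. Its radius tends to $0$ and its volume satisfies
$|B|\sim\eta/p_0$. As $h^sL\to0$, the bandwidth is negligible with respect to
this radius. Let $B'$ be the concentric ball whose radius is smaller by
$r_0h$. Then $|B'|\sim|B|$ and
$$
\int_{B'}|p_h-p_0|\le\int_B|p-p_0|=o(|B|).
$$
Hence $B''=\{y\in B':p_0/2\le p_h(y)\le2p_0\}$ satisfies
$|B\setminus B''|=o(|B|)$ and $p(B\setminus B'')=o(\eta)$.

Let $\bQ$ be the law under which the observations are independent, the
$Y_i$'s and the $Z_i$'s having respective densities
$$
p_Y=\Bigl(2\,\I_B+\frac{1-2\eta}{1-\eta}\,\I_{B^c}\Bigr)p,\qquad
p_Z=\Bigl(aL\,\I_B+\frac{1-aL\eta}{1-\eta}\,\I_{B^c}\Bigr)p .
$$
Both tend to $p$ in $L^1$, and $p_Y\le2p$. Below, $o_\bQ(1)$ denotes a term
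tending to $0$ in $\bQ$-probability. Since $m\eta\to\infty$, the number $\nu$
of $Y_i$'s in $B$ is $(\gamma+o_\bQ(1))m/L$. Using $aL<1$,
$1-2\eta\le(1-\eta)^2$ and $\ell\le m+1$,
\begin{equation}
\label{eq:LR}
\frac{d\bQ}{d\bP}\le2^\nu(1-\eta)^{m-\nu-\ell}\le2^\nu(1-\eta)^{-\nu-1}
=e^{(\gamma+o_\bQ(1))v_N}.
\end{equation}

For $y\in B''$, the $\bQ$-mean of $\hat p(y)$ is $aLp_h(y)$, which lies in
$[aLp_0/2,2aLp_0]$. By~(\ref{eq:var}) applied to $p_Z$, its variance divided
by its squared mean is $O(1/L)$. Thus $\bQ(a\le\hat p(y)\le aL^2)\to1$
uniformly on $B''$. The expected number of $Y_i\in B$ with
$\hat p(Y_i)\notin[a,aL^2]$ is therefore $o(m\eta)$, and
\begin{equation}
\label{eq:count}
L\,\av{\I_{\{a\le\hat p\le aL^2\}}}\ge\gamma-o_\bQ(1).
\end{equation}

Once $aL^2\le e^{-3M}$, inspection of the three ranges of $\hat p$ shows that
$$
\chi(\hat p)\le\psi(\hat p)+U^++3M\,\I_{\{\hat p<a\}}
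-(L-2\log L-3M)\,\I_{\{a\le\hat p\le aL^2\}}.
$$
We average over the $Y_i$'s. By Lemma~\ref{lem:L1},
$\bE_\bQ\|\hat p-p\|_1\to0$. Since $\psi$ is bounded and $p_Y\to p$ in $L^1$,
inequality~(\ref{eq:bulk}) gives
$\av{\psi(\hat p)}\le\CH(p)+\delta+o_\bQ(1)$. By~(\ref{eq:basic}),
$\int pU^+\le\tau(M)$. So $\bE_\bQ\av{U^+}\le2\delta$, and
$\av{U^+}\le8\delta$ with $\bQ$-probability at least $3/4$. Also
$$
\bE_\bQ\av{\I_{\{\hat p<a\}}}\le2\int_{\{p<2a\}}p
+4\,\bE_\bQ\|\hat p-p\|_1\longrightarrow0 .
$$
Combine these bounds with~(\ref{eq:count}) and~(\ref{eq:LR}). For large $N$,
with $\bQ$-probability at least $1/2$, we have both
$$
\CH_N(p)\le\CH(p)+10\delta-\gamma<\CH(p)-\eps
\quad\mbox{and}\quad d\bQ/d\bP\le e^{(\gamma+\delta)v_N}.
$$
This event has $\bP$-probability at least
$\frac12e^{-(\eps+12\delta)v_N}$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Consistency, error exponent and time horizon}

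From now on $\CH_N(p^n)$ is computed from the positions at time $n$ of $N$
independent chains with kernel $P$ and initial density $p^0$. Given integers
$T_N\ge1$, set
$$
e_N(n)=|\CH_N(p^n)-\CH(p^n)|,\qquad \Delta_N=\max_{0\le n\le T_N}e_N(n).
$$

\begin{theorem}
\label{th:cons}
Let $P$ be any Markov kernel preserving $\pi$, and assume A1 or A2. Then, for
every admissible tuning and every $n\ge0$,
$$
\CH_N(p^n)\stackrel{a.s.}{\longrightarrow}\CH(p^n).
$$
If the orbit is compact, in particular for every MH algorithm and Gibbs
sampler, then $\Delta_N\to0$ a.s.\ whenever $\log T_N=o(N/\log N)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:U}, Proposition~\ref{prop:upper}(i) applies to each
singleton $\{p^n\}$, and to the whole orbit if it is compact. In the latter
case $\bP(\Delta_N>\eps)\le(T_N+1)e^{-cN/\log N}$. Both claims follow from
the Borel-Cantelli lemma.
\end{proof}

Define the mixing coefficients
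$\beta(k)=\int\|P^k(x,\cdot)-\pi\|_{TV}\,\pi(dx)$, where $\|\cdot\|_{TV}$ is
the supremum over events. They decrease exponentially for a geometrically
ergodic chain.

\begin{theorem}
\label{th:main}
Assume A1, a compact orbit, and an admissible tuning with $h_N^sL_N\to0$.
Assume also that either $\int f^{1+\theta}<\infty$ for some $\theta>0$, or
$\log(1/h_N)=O(L_N)$. Let $c=\limsup v_N^{-1}\log T_N\in[0,\infty]$.
\begin{enumerate}
\item[(i)] For every $\eps>0$ and $n\ge0$,
$$
\lim_{N\to\infty}\frac1{v_N}\log\bP(e_N(n)>\eps)
=\lim_{N\to\infty}\frac1{v_N}\log\sup_{k\ge0}\bP(e_N(k)>\eps)=-\eps .
$$
Moreover $\limsup\Delta_N\le c$ a.s.
\item[(ii)] If $\beta(k)=O(k^{-b})$ for some $b>0$, then
$\limsup\Delta_N\ge bc/(1+b)$ a.s. Hence $\Delta_N\to0$ a.s.\ if and only if
$\log T_N=o(N/L_N)$.
\item[(iii)] If $\beta(k)=O(k^{-b})$ for every $b>0$, and
$v_N^{-1}\log T_N\to c$, then $\Delta_N\to c$ a.s.
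\end{enumerate}
\end{theorem}

\begin{proof}
Since $p^n\le Af$, the limits in (i) follow from Propositions~\ref{prop:U},
\ref{prop:upper}(ii) and~\ref{prop:lower}. If $\eps>c$, then
$\bP(\Delta_N>\eps)\le e^{-(\eps-c+o(1))v_N}$. This is summable because
$v_N\ge N\log2/(2\log N)$, which completes~(i).

Assume now $\beta(k)=O(k^{-b})$. Fix $c_1\in(0,\infty)$ and
$0<\eps<\eps'<c'<bc_1/(1+b)$. Consider those $N$ for which
$\log T_N\ge c_1v_N$, and set
$$
J=\lceil e^{c'v_N}\rceil,\qquad k=\lfloor e^{c_1v_N}/J\rfloor ,
$$
so that $Jk\le T_N$ and $k\to\infty$. For one chain $(X_n)$, replace the
coordinates of $(X_k,X_{2k},\dots,X_{Jk})$ one at a time, from the last to
the first, by independent draws from $\pi$. The replacement of $X_{jk}$
changes the joint law in total variation by at most
$\bE\|P^k(X_{(j-1)k},\cdot)-\pi\|_{TV}\le A\beta(k)$. The $J$ samples
observed at times $k,\dots,Jk$ are thus within total variation distance
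$$
NAJ\beta(k)=O\bigl(Ne^{-(bc_1-(1+b)c')v_N}\bigr)
$$
of $J$ independent $N$-samples from $f$.

We also have $\|p^n-f\|_1\le2A\beta(n)\to0$. By dominated convergence,
$\CH(p^n)=\int(w_n\log w_n+w_n\log f)\,d\pi\to\CH(f)$. For large $N$, the
event $\{\Delta_N\le\eps\}$ therefore implies that the $J$ estimates all lie
within $\eps'$ of $\CH(f)$. Consequently
\begin{equation}
\label{eq:blocks}
\bP(\Delta_N\le\eps)\le NAJ\beta(k)
+\exp\bigl(-J\,\bP(|\CH_N(f)-\CH(f)|>\eps')\bigr).
\end{equation}
By Proposition~\ref{prop:lower}, the last term is at most
$\exp(-e^{(c'-\eps'+o(1))v_N})$. Both terms are summable. Hence, almost
surely, $\Delta_N>\eps$ for all but finitely many of the $N$ considered.
Letting $c_1$ increase to $c$ gives (ii) when $c>0$, and the case $c=0$ is
contained in~(i). In~(iii), every large $N$ is considered when $c_1<c$, and
we let $b\to\infty$.
\end{proof}

Formula~(\ref{eq:headline}) is the case $L_N=\log\log N$.

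In applications $f$ is known only through a function $\varphi$ proportional
to it, and the method of~\cite{CV06} then yields only differences between
strategies. Uniformity in time allows one to recover the divergence itself.
Let $X_1^n,\dots,X_N^n$ be the positions of the chains at time $n$, and
$$
G_N(n)=\CH_N(p^n)-\frac1N\sum_{j=1}^N\log\varphi(X_j^n).
$$

\begin{corollary}
Assume both A1 and A2, $p^n\to f$ in $L^1$, and $h_N^sL_N\to0$. If
$T_N\to\infty$ and $\log T_N=o(N/L_N)$, then
$$
\max_{n\le T_N}\bigl|G_N(n)-G_N(T_N)-\CK(p^n,f)\bigr|
\stackrel{a.s.}{\longrightarrow}0 .
$$
\end{corollary}

\begin{proof}
The normalizing constant cancels, so we may take $\varphi=f$. With $G$ as in
the proof of Proposition~\ref{prop:U}, $|\log f|\le G+\log^+(g_0/f)$. Hence
$|\log f|$ has an exponential moment under $\pi$, and uniformly under the
$p^n\le Af$. By Bernstein's inequality and $\log T_N=o(N)$, the averages of
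$\log f$ converge a.s., uniformly in $n\le T_N$. Theorem~\ref{th:main}(i)
then gives $\max_{n\le T_N}|G_N(n)-\CK(p^n,f)|\to0$ a.s. Finally
$\CK(p^{T_N},f)\to0$ by bounded convergence.
\end{proof}

\subsection{Necessity of the conditions}

The condition $S(f)<\infty$ is needed for consistency under all admissible
tunings. Compactness and a subexponential horizon are needed by any
consistent estimate based on the sample at time $n$.

\begin{proposition}
\label{prop:nec}
(i) If $\int f|\log f|<\infty$ and $S(f)=\infty$, there is an admissible
tuning for which $\CH_N(f)\to-\infty$ in probability.

Assume now A1, and let $\tilde\CH_N$ be any function of an $N$-sample which
converges in probability to $\CH(p)$ for every density $p\le Af$.

(ii) If $\sup_n\bP(|\tilde\CH_N(p^n)-\CH(p^n)|>\eps)\to0$ for all $\eps>0$,
then the orbit is compact.

(iii) If $\beta(k)=O(k^{-b})$ for some $b>0$, and
$\max_{n\le T_N}|\tilde\CH_N(p^n)-\CH(p^n)|\to0$ in probability, then
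$\log T_N=o(N)$.
\end{proposition}

\begin{proof}
(i) Fix $h\le1/r_0$. The lower bound on $K$ gives $f_h>0$ $\pi$-a.e. On a
unit cube $Q$ we have $f_h\le\|K\|_\infty h^{-s}f(Q^*)$, where $Q^*$ is the
union of $Q$ and its $3^s-1$ neighbors. Since
$\sum_Qf(Q)\log(f(Q^*)/f(Q))\le\sum_Qf(Q^*)=3^s$ and $S(f)=\infty$, we get
$\int f\log f_h=-\infty$. So we can choose pairs $(h^{(j)},a^{(j)})\to(0,0)$
for which $\int f\chi(f_h)\le-j-1$ and $\pi(f_h=a)=0$. With the $j$th pair
held fixed, $\CH_N(f)\to\int f\chi(f_h)$ in probability, by the law of large
numbers and bounded convergence. Choose $N_j$ increasing such that, for this
pair and all $N\ge N_j$, we have $Nh^sa\ge1$ and $\bP(\CH_N(f)>-j)\le1/j$.
Use the $j$th pair for $N_j\le N<N_{j+1}$.

(ii) From any subsequence of $(w_n)$, extract one converging weakly in
$L^2(\pi)$ to some $w$. Then $p=wf\le Af$ is a density. All limits in $n$ are
along this subsequence. Fix $N$ such that the error exceeds $\eps$ with
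probability less than $1/3$, under $p$ and under each $p^n$. The tensor
powers $w_n^{\otimes N}$ converge weakly to $w^{\otimes N}$. So for large $n$
the event $\{|\tilde\CH_N-\CH(p)|\le\eps\}$ has probability more than $1/2$
under $p^n$, which forces $|\CH(p^n)-\CH(p)|\le2\eps$. Thus
$\CH(p^n)\to\CH(p)$. Since $w_n\le A$ and $\log f\in L^1(\pi)$, it follows
that $\int w_n\log w_n\,d\pi\to\int w\log w\,d\pi$. On $[0,A]$, the function
$t\log t$ is the sum of the convex functions $t^2/(2A)$ and
$t\log t-t^2/(2A)$. Their integrals are weakly lower semicontinuous, so each
must converge to its value at $w$. Hence
$\|w_n\|_{L^2(\pi)}\to\|w\|_{L^2(\pi)}$, and $w_n\to w$ strongly.

(iii) Suppose that $\log T_N\ge c_1N$ infinitely often, with $c_1>0$. Take
$0<t<c'<bc_1/(1+b)$ with $t<\min(1,A-1)$. Let $\zeta$ be a function with
values $\pm1$ and $\int\zeta\,d\pi=0$. By strict convexity, one of the two
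densities $p=(1\pm t\zeta)f$ has $\eps':=|\CH(p)-\CH(f)|/2>0$. As
$p\le e^tf$, consistency at $p$ gives
$\bP(|\tilde\CH_N(f)-\CH(f)|>\eps')\ge e^{-tN}/2$ for large $N$. The proof
of~(\ref{eq:blocks}) applies to $\tilde\CH_N$, with $N$ in place of $v_N$ and
$\eps=\eps'/2$. Along these $N$, the maximal error exceeds $\eps$ with
probability tending to one, a contradiction.
\end{proof}

Conversely, when $\int f^{1+\theta}<\infty$, Theorem~\ref{th:main}(i) shows
that $\CH_N$ reaches any horizon with $\log T_N=o(N)$, provided that $a_N$
decreases slowly enough.

\subsection{A rate of convergence for the RWMH}

The next result rests on the fact that sample splitting leaves a remainder of
second order, as in the von Mises expansions of Kandasamy {\it et
al.}~\cite{KKP}.

\begin{theorem}
\label{th:rate}
Assume B, and take $h_N=N^{-1/(s+\kappa)}$ and $a_N=N^{-\kappa/(s+\kappa)}$.
Then
$$
\sup_{n\ge0}\bE\,e_N(n)
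=O\bigl(N^{-1/2}+N^{-\kappa/(s+\kappa)}(\log N)^{s+1}\bigr).
$$
If $s=1$ and $\kappa>1$, then for each $n$,
$\sqrt m\,(\CH_N(p^n)-\CH(p^n))$ converges in law to a centered gaussian with
variance ${\rm Var}\log p^n(X_1^n)$.
\end{theorem}

\begin{proof}
Write $p=p^n$ and $\lambda=\log N$. Constants do not depend on $n$ or $N$.
By~(\ref{eq:B}), $p$ and $p_h$ are at most $Ce^{-\gamma|x|}$. Splitting the
integrals at $|x|=C'\lambda$, with $C'$ large, we obtain
\begin{equation}
\label{eq:tails}
\int(p\wedge a)+\int(p_h\wedge a)\le Ca\lambda^s,\qquad
\int_{\{p<a\}}p|\log p|^j\le Ca\lambda^{s+j}\quad(j=1,2).
\end{equation}
Let $D=\int(\sqrt{\hat p}-\sqrt p)^2$. By Jensen's inequality
and~(\ref{eq:B}),
$$
\int(\sqrt{p_h}-\sqrt p)^2\le\int K(u)\,\omega(p,hu)^2du\le Ch^\kappa=Ca .
$$
By~(\ref{eq:var}),
$\bE(\sqrt{\hat p}-\sqrt{p_h})^2\le\min(2p_h,{\rm Var}\,\hat p/p_h)
\le C(p_h\wedge a)$. Hence $\bE D\le Ca\lambda^s$.

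Put $\xi=\chi(\hat p)-\log p$ and $F=\{p\wedge\hat p\ge a\}$. Outside $F$ we
have $p\vee\hat p\le2(p\wedge a)+2(\sqrt{\hat p}-\sqrt p)^2$ and
$|\xi|\le C\lambda+|\log p|\,\I_{\{p<a\}}$. With $D'=D+a\lambda^s$,
(\ref{eq:tails}) gives
$$
\int_{F^c}p\vee\hat p\le CD',\qquad
\int_{F^c}p|\xi|^j\le C\lambda^jD'\quad(j=1,2).
$$
On $F$ we have $\xi=\log t$, where $t=\hat p/p$ and $|\log t|\le C\lambda$.
Treating $t\ge1/4$ and $t<1/4$ separately,
$$
|\log t-(t-1)|\le C\lambda(\sqrt t-1)^2,\qquad
\log^2t\le C\lambda^2(\sqrt t-1)^2 .
$$
Moreover $\int_Fp(t-1)=\int_{F^c}(p-\hat p)$, because $p$ and $\hat p$ are
densities. Altogether $|\int p\xi|\le C\lambda D'$ and
$\int p\xi^2\le C\lambda^2D'$. Conditioning on $\BZ$ and using $1/m\le Ca$,
$$
\bE\bigl|\CH_N(p)-\av{\log p}\bigr|=\bE|\av{\xi}|
\le C\lambda\,\bE D'+C\lambda(\bE D'/m)^{1/2}\le Ca\lambda^{s+1}.
$$
Finally, $\av{\log p}$ is an average of $m$ i.i.d.\ variables with mean
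$\CH(p)$, whose variance is bounded uniformly in $n$ by~(\ref{eq:B}). This
gives the rate. If $s=1$ and $\kappa>1$, then $a\lambda^2=o(N^{-1/2})$, and
the central limit theorem gives the second claim.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Gaussian mixtures}

The targets simulated in~\cite{CV06} are finite gaussian mixtures. For such a
target, in any dimension, Theorem~\ref{th:cons} applies to every MH algorithm
with $\CK(p^0,f)<\infty$, and Theorem~\ref{th:main}(i) applies from any warm
start.

If the components have means $\mu_i$ and covariances $\Sigma_i$, then
$\nabla V(x)$ is a convex combination of the vectors
$\Sigma_i^{-1}(x-\mu_i)$. For large $|x|$ we thus have
$x\cdot\nabla V(x)\ge c|x|^2$ and $|\nabla V(x)|\le C|x|$, and the Hessian of
$V$ is $O(|x|^2)$. The first two bounds give the super-exponential decay and
the contour condition under which Jarner and Hansen~\cite{JH} prove that the
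RWMH is geometrically ergodic. So all of Theorem~\ref{th:main} applies to the
gaussian RWMH. Assumption~B holds too, with $\kappa=1$ if $p^0$ is uniform on
a ball, and with $\kappa=2$ if $p^0$ is a sufficiently concentrated gaussian.

\subsection{A discontinuous target with no logarithmic moment}

Let $f$ be the uniform density on
$\bigcup_{j\ge1}[2^{2^j},2^{2^j}+1/(j(j+1))]$. Devroye and
Gy\"orfi~\cite[Theorem~3]{DG} show that the nearest neighbor entropy estimate
diverges in probability for this density. Here $f$ is bounded and
$S(f)=\sum_j\log(j(j+1))/(j(j+1))<\infty$. From a warm start, $\CH_N(p^n)$ is
therefore strongly consistent and satisfies~(\ref{eq:headline}).

\subsection{The adaptive Metropolis algorithm}

Propositions~\ref{prop:upper} and~\ref{prop:lower} do not use the Markov
property. Consider the algorithm of Haario {\it et al.}~\cite{HST} in its
original setting, where $f$ is bounded with bounded support, and let
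$p^0\le Af$. The proposal is gaussian, and its covariance is a multiple of
the empirical covariance of the past, plus a fixed positive multiple of the
identity. These matrices stay in a compact set of positive definite matrices.
The proposal densities thus lie between two constants $q_->0$ and $q_+$ on the
support of $f$.

Since $\alpha(y,z)\ge f(z)/\|f\|_\infty$, every kernel used dominates
$\rho\pi$, where $\rho=q_-/\|f\|_\infty$, and every move is accepted with
conditional probability at least $\rho$ given the past. Hence
$p^{n+1}\le q_++(1-\rho)p^n$. The $p^n$'s are thus uniformly bounded with a
common bounded support, and (U) holds. The kernels are simultaneously
uniformly ergodic, and successive covariances differ by $O(1/n)$, so that the
adaptation is diminishing. These two properties imply $p^n\to f$ in $L^1$
(Roberts and Rosenthal~\cite{RR}), and the orbit is compact. The conclusions
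of Theorems~\ref{th:cons} and~\ref{th:main}(i) therefore hold for this
algorithm.

\section{Conclusion}

The entropy criterion of Chauveau and Vandekerkhove is consistent without any
smoothness of the algorithm. Invariance of the target provides the required
integrability, and reversibility or ergodicity provides uniformity in time.
The error exponent and the usable time horizon depend only on the threshold
$a_N$.

These results are asymptotic in $N$. The dimension is absent from the
exponent, but it affects the number of chains needed before the asymptotics
apply. We do not claim that the rate of Theorem~\ref{th:rate} is minimax. We
also do not know whether the factor $b/(1+b)$ in Theorem~\ref{th:main}(ii)
can be removed.

\section{Appendix}

We prove~(\ref{eq:B}) under Assumption~B. There are $\gamma,R>0$ such that
$x\cdot\nabla V(x)\ge\gamma|x|$ for $|x|\ge R$. Integrating along rays gives
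$f(x)\le Ce^{-\gamma|x|}$, and the first bound follows from $p^n\le Af$. In
particular $\pi$ has moments of all orders.

Let $\|\nabla^2V(x)\|\le C(1+|x|)^k$, so that
$|\nabla V(x)|\le C(1+|x|)^{k+1}$. Then
$$
\omega(f,u)^2\le|u|^2\|\nabla\sqrt f\|_2^2
=\frac{|u|^2}4\int|\nabla V|^2d\pi\le C|u|^2 .
$$
Let $q$ be the density of the increments. We have
$\sqrt{t(y,z)}=\sqrt{q(z-y)}\,e^{-(V(z)-V(y))_+/2}$, and
$x\mapsto e^{-x_+/2}$ is $\frac12$-Lipschitz and bounded by one. Hence, for
$|u|\le1$,
$$
d(y,y+u)\le\omega(q,u)+\tfrac12|V(y+u)-V(y)|\le C|u|(1+|y|)^{k+1}.
$$

It remains to bound $r(1-r)$ from below. The function $r$ is continuous, and
$0<r<1$ because $q>0$ and $V$ tends to infinity. So $r(1-r)$ is bounded away
from zero for $|y|\le R$. For $|y|>R$ we have $|\nabla V(y)|\ge\gamma$. Let
$\rho=c(1+|y|)^{-k}$, with $c>0$ so small that, for all $y$,
$$
3\rho\le1,\qquad 9\rho\sup_{|x-y|\le1}\|\nabla^2V(x)\|\le\gamma .
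$$
Let $B_y$ be the ball of radius $\rho$ centered at
$2\rho\nabla V(y)/|\nabla V(y)|$. For $z\in B_y$ we have $|z|\le3\rho$ and
$z\cdot\nabla V(y)\ge\gamma\rho$, so Taylor's formula gives
$$
V(y+z)-V(y)\ge\gamma\rho/2,\qquad V(y-z)-V(y)\le-\gamma\rho/2 .
$$
Increments in $-B_y$ are always accepted, and increments in $B_y$ are
rejected with probability at least $1-e^{-\gamma\rho/2}$. Since $q$ is
bounded below on the unit ball, $r(y)(1-r(y))\ge c'\rho^{2s+1}$. Thus
$1/(r(1-r))$ grows at most polynomially. The integral in
Proposition~\ref{prop:smooth} is then at most $C|u|^2$, and
$\omega(p^n,u)\le\omega(p^0,u)+C|u|$ for all $n$ and $|u|\le1$. Since
$\kappa\le2$, this proves~(\ref{eq:B}).

\end{document}
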